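# TIME-SPACE TRADEOFFS FOR NEAR NEIGHBORS AND KERNEL DENSITIES OVER ALMOST LOGARITHMICALLY MANY EUCLIDEAN DISTANCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study Approximate Nearest Neighbor (ANN) search and Kernel Density Estimation (KDE) when two objects are compared through a function $D$ of $k$ Euclidean distances, such as their maximum. We assume that changing every distance by a factor of at most $\lambda$ changes $D$ by a factor of at most $\lambda$. Our main result is that, for $n$ points, $k=o(\log n/\log\log n)$ and polynomial aspect ratio, the optimal hashing tradeoff of Andoni et al. (2017) for *one* Euclidean distance holds for every such $D$, even one chosen at query time.

Under the same restrictions with $1/\mu$ in place of $n$, where $\mu$ is a given constant factor estimate of the density, we obtain KDE for the kernels $e^{-D^2}$ with space $\approx1/\mu^{1+\delta}$ and query time $\approx1/\mu^{\min\{0.3,\,1/(1+\delta)\}}$, for any $\delta\ge0$. Our data-structures are data-dependent. We also prove that, for growing $k$ and sufficiently large dimension, data-independent filters with polynomial overhead must scan $n^{1-o(1)}$ entries when $D$ is the maximum.

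## 1 INTRODUCTION

In the KDE problem one preprocesses a dataset $\mathcal P$ of $n$ points so that, given a query $\mathbf q$, one can return a $1\pm\epsilon$ approximation to

$$\mu^*=\frac1n\sum_{\mathbf p\in\mathcal P}K(\mathbf p,\mathbf q). \tag{1}$$

Given a constant factor estimate $\mu$ of $\mu^*$, uniform sampling uses $O(1/(\epsilon^2\mu))$ kernel evaluations. For the Gaussian kernel, hashing lowers the exponent of $1/\mu$ to $1/2$ (Charikar & Siminelakis, 2017), and data-dependent hashing lowers it to $0.173$ (Charikar et al., 2020).

Our starting point is the paper *Faster Kernel Density Estimation via Hashing Based Time-Space Tradeoffs*, cited as [TST]. With data-independent filters it obtains exponent $0.1865$ in linear space and about $0.05$ in space $1/\mu^{4.15}$, after which its curve is flat. This raises two questions. For which kernels is such a plateau real, and how much can data dependence help?

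These works concern kernels of one Euclidean distance. For one distance, the underlying $c$-ANN problem can be solved with query time $n^{\rho_q+o(1)}$ and space $n^{1+\rho_s+o(1)}$ whenever

$$c^2\sqrt{\rho_q}+(c^2-1)\sqrt{\rho_s}\ge\sqrt{2c^2-1}. \tag{2}$$

This is optimal in the list-of-points model of hashing (Andoni et al., 2017).

Many objects, however, consist of several vectors: a record with several embeddings, a set of tokens, or a curve. Comparing two of them involves $k$ distances. Even for the maximum of these distances, the methods we know either lose a superconstant factor in the approximation or have exponents that deteriorate with $k$. We show that both losses can be avoided for almost logarithmic $k$.

### 1.1 OUR CONTRIBUTIONS

Call $D$ *admissible* if changing each of its $k$ arguments by a factor of at most $\lambda$ changes its value by a factor of at most $\lambda$. The informal statements below assume polynomial aspect ratio. They suppress the dependence on the dimension and on $\epsilon$, and an arbitrarily small additive constant in the exponents.

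**Theorem 1.** *(Informal) Let $k=o(\log n/\log\log n)$. For all $(c,\rho_q,\rho_s)$ satisfying (2), one data-structure of size $n^{1+\rho_s}$ finds a $c$-approximate nearest neighbor in time $n^{\rho_q}$ under any admissible $D$ supplied with the query.*

The formal version is Theorem 13. It gives the same tradeoff for the discrete Fréchet, Hausdorff and bottleneck distances on $o(\log n/\log\log n)$ points in any dimension (Corollary 14).

The range of $k$ is nearly the largest possible. For $k=\omega(\log n)$ and $c<3$, the Strong Exponential Time Hypothesis rules out polynomial preprocessing with query time $n^{1-\Omega(1)}$, already in $\ell_\infty^k$ (Indyk, 2001; Williams, 2005).

**Theorem 2.** *(Informal) Let $k=o(\log(1/\mu)/\log\log(1/\mu))$. For every $\delta\ge0$, one data-structure of size $1/\mu^{1+\delta}$ solves KDE in time $1/\mu^{\min\{0.3,\,1/(1+\delta)\}}$ for any kernel $e^{-D^2}$ with $D$ admissible.*

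The formal version is Theorem 15. None of these kernels has a plateau, and the rate at which the exponent vanishes is independent of $k$. Data-independent filters, the tool of [TST], behave very differently.

**Theorem 3.** *(Informal) Consider the maximum of $k$ Euclidean distances in sufficiently large dimension, and fix $c>1$. A data-independent filter scheme for $c$-ANN that assigns $n^s$ lists to each point and query must scan $n^{1-O(s/\sqrt k)}$ entries on some input.*

The formal version is Theorem 16. For growing $k$, implementing the recovery step of [TST] with such filters gives no polynomial gain over uniform sampling, in any polynomial space.

The strength of Theorem 2 is its uniformity in $k$ and $D$. For the ordinary Gaussian kernel it goes below $0.05$ only when $\delta>19$, and for small $\delta$ the earlier exponents are better. We do not settle the question from [TST] of whether one fixed polynomial space allows query time $1/\mu^{o(1)}$.

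### 1.2 TECHNICAL OVERVIEW

**Why hashing every factor fails.** We call the $k$ component spaces *factors*. A far point may be far in only one factor, and which one depends on both the point and the query. Hashing every factor strongly enough to reject such points multiplies the exponent by $k$.

**Making one factor responsible for almost all points.** Suppose that in every factor the points lie on a thin spherical shell, and no direction correlates with more than a $1/(4k)$ fraction of them. Then, for *every* query, half of the points have almost the same $k$ distances to it. The query can compute these distances from the centers and radii.

If these typical distances are acceptable, we are done. Otherwise one of them is wrong. In that factor every desired point has correlation about $1-1/c^2$ or more with the query direction or its opposite, while typical points have almost none. Filtering only that factor makes progress at the rate (2).

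**Paying for regularity.** We reach this regular situation by peeling off dense smaller balls. Filtering can destroy regularity, and there can be $\Theta(\log n)$ filtering steps. However, a ball never grows. Once the radii are bounded, a point enters a smaller ball only $O(k)$ times along any path of the tree. We reconsider which factor to filter only at these moments. The dependence on $k$ thus becomes a multiplicative overhead $(k\log n)^{O(k)}$.

**From search to densities.** A point whose distances are close to those of a desired point has a similar kernel value, so the density constraints limit the number of such points. We let $c$ decrease with the size of the current set, keeping it small enough that a large set cannot be half acceptable.

### 1.3 RELATED WORK

The closest work on the problem is Indyk (2002), which handles max-products of arbitrary metrics and loses a factor $O(\log\log n)$ in the approximation; see also Andoni et al. (2009). For curves, Emiris & Psarros (2018) and Filtser et al. (2020) give $(1+\epsilon)$-approximations with space exponential in the dimension times the curve length. After dimension reduction, their exponent of $n$ grows with the length.

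Our building blocks are known. Peeling dense balls is due to Andoni & Razenshteyn (2015) and Andoni et al. (2017). Spherical filters were developed by Becker et al. (2016), Christiani (2017) and Andoni et al. (2017). Negating the query to impose a lower bound on a distance appears in Aumüller et al. (2018). The sampling framework for KDE is that of Charikar et al. (2020). Andoni et al. (2026) use a regularity lemma for a related choice between sampling and hashing, for approximate orthogonal vectors. The new part is the way the factors are interleaved and charged.

## 2 PRELIMINARIES

### 2.1 BASIC SETUP

A point is a tuple $\mathbf p=(p^1,\dots,p^k)\in(\mathbb R^d)^k$. Its *distance vector* $r(\mathbf p,\mathbf q)$ has entries $r_j=\|p^j-q^j\|_2$. For $\lambda\ge1$, write $r'\approx_\lambda r$ if $r_j/\lambda\le r'_j\le\lambda r_j$ for all $j$.

**Definition 4** (Admissible functions). A function $D:[0,\infty)^k\to[0,\infty)$ is *admissible* if $r'\approx_\lambda r$ implies $D(r')\le\lambda D(r)$. Its kernel is $K(\mathbf p,\mathbf q)=\exp(-D(r(\mathbf p,\mathbf q))^2)$.

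Every nonnegative, nondecreasing, positively homogeneous function is admissible. Examples are monotone norms, medians, and minima of these. If $D$ is admissible, so are $\sqrt D$ and $\sqrt{t\ln(1+D^2)}$ for $t>0$. Hence $e^{-D}$ and $(1+D^2)^{-t}$ are also covered.

**Definition 5** (Setup). An instance has *aspect ratio* $\Delta$ if every $r_j(\mathbf p,\mathbf q)$ between a data point and a query lies in $\{0\}\cup[1,\Delta]$. For KDE we assume, as in [TST], that the given $\mu<1$ satisfies $\mu^*\le\mu\le4\mu^*$.

We work in the real RAM with rounding and random sampling, and count an evaluation of $D$ as one step. Guarantees are for each fixed query. We take $n,\Delta\ge4$ and $\epsilon<1$. Implicit constants may depend on approximation factors, exponents and slack parameters, but never on $n,k,d,\Delta,\mu,\epsilon$.

### 2.2 FILTERS ON THE SPHERE

A triple $(c,\rho_q,\rho_s)$ with $c>1$ and $\rho_q,\rho_s\ge0$ is *valid* if it satisfies (2). With $\alpha=1-1/c^2$, this reads

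$$\sqrt{\rho_q}+\alpha\sqrt{\rho_s}\ge\sqrt{1-\alpha^2}. \tag{3}$$

A multiset of unit vectors is *$(\beta,\gamma)$-spread* if, for every unit vector $u$, at most a $\gamma$ fraction of its members $v$ have $\langle u,v\rangle>\beta$. The next two lemmas are variants of facts from Andoni et al. (2017). We prove them in Appendix A.

**Lemma 6.** *Fix a valid triple and $\eta>0$. There are constants $N,T,T'$ such that the following holds for all sufficiently small $\beta,\gamma,\tau>0$, every unit vector $u$, and a standard Gaussian vector $g$.*

1. *If $v$ is a unit vector with $\langle u,v\rangle\ge\alpha-3\beta$, then $\Pr[\langle g,u\rangle\ge T',\ \langle g,v\rangle\ge T]\ge2/N$.*
2. *Let $f$ be the fraction of a $(\beta,\gamma)$-spread multiset that satisfies $\langle g,v\rangle\ge T$, and let $\bar f=\max(f,\tau)$. Then*

$$N\,\mathbb E\big[\mathbf 1\{\langle g,u\rangle\ge T'\}\,\bar f^{\,\rho_q+\eta}\big]\le\tfrac12,\qquad N\,\mathbb E\big[\bar f^{\,1+\rho_s+\eta}\big]\le\tfrac12.$$

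For $\beta\in(0,1)$ put $\theta=\beta^2/2$ and $\kappa=\theta^2/4$. Let $S$ be a multiset in the shell $(1-\kappa)R<\|x-o\|\le R$, with directions $v_x=(x-o)/\|x-o\|$. A *$\gamma$-dense ball* has radius $(1-\kappa)R$, is centered at $o+\theta Rv_x$ for some $x\in S$, and contains at least $\theta\gamma|S|$ points of $S$.

**Lemma 7.** *If $S$ has no $\gamma$-dense ball, then its directions are $(\beta,\gamma)$-spread.*

## 3 FRAMEWORK FOR SEVERAL DISTANCES

Both applications reduce to one recovery problem.

**Definition 8** (Recovery). A query consists of $\mathbf q$ and numbers $a_1,\dots,a_k\in\{0\}\cup[1/2,1]$. A data point is a *target* if $a_j\le r_j\le1$ for all $j$. It is *$c$-acceptable* if $a_j/c\le r_j\le c$ for all $j$.

A *schedule* consists of thresholds $1\le n_0<n_1<\dots<n_I=n$ and valid triples $(c_i,\rho_{q,i},\rho_{s,i})$ with $c_1\le\dots\le c_I$. The number $I$ and the triples are constants, while the thresholds are arbitrary. A set is in *range $i$* if its size lies in $(n_{i-1},n_i]$. Define

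$$\mathsf{query}=n_0\prod_{i=1}^I\Big(\frac{n_i}{n_{i-1}}\Big)^{\rho_{q,i}},\qquad\mathsf{space}=n_0\prod_{i=1}^I\Big(\frac{n_i}{n_{i-1}}\Big)^{1+\rho_{s,i}}.$$

**Lemma 9** (Main lemma). *Fix a schedule and $\eta\in(0,1)$. Any dataset of at most $n$ points has a data-structure that answers a query with pointers to stored subsets, such that:*

1. *Each target lies in a returned set with probability at least $1/4$.*
2. *Every returned set either has size at most $n_0$, or is in some range $i$ and has at least half of its points $c_i$-acceptable.*
3. *With $\Lambda=(k\log n)^{O(k)}$, the expected space is at most $d\Lambda n^\eta\cdot\mathsf{space}$. The expected query time is at most $d\Lambda n^\eta\cdot\mathsf{query}$, including the time to read all returned sets of size at most $n_0$.*

*The expected preprocessing time is at most $n$ times the space bound.*

We prove this in Section 4. The following consequence removes the need to know the distances in advance.

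**Lemma 10.** *Fix also $\zeta\in(0,1]$, and assume aspect ratio $\Delta$. With the bounds of Lemma 9 and $\Lambda=(k\log(n\Delta))^{O(k)}$, a data-structure given only $\mathbf q$ returns sets with the following property. For each data point $\mathbf p$, with probability at least $1/4$ some returned set $S$ contains $\mathbf p$ and*

- *either $|S|\le n_0$,*
- *or $S$ is in range $i$ and at least half of the $\mathbf p'\in S$ have $r(\mathbf p',\mathbf q)\approx_{c_i(1+\zeta)}r(\mathbf p,\mathbf q)$.*

*Proof.* Let $B$ consist of $1/(2c_I)$ and the powers of $1+\zeta$ in $[1,2\Delta]$. For each $b\in B^k$, divide factor $j$ by $b_j$ and apply Lemma 9. Query all these structures, using $a_j=0$ if $b_j=1/(2c_I)$ and $a_j=1/(1+\zeta)$ otherwise.

Given $\mathbf p$, take $b_j=1/(2c_I)$ if $r_j=0$. Otherwise take the least power with $b_j\ge r_j$. Then $\mathbf p$ is a target for $b$. In the first case a $c_i$-acceptable point has $r'_j\le1/2$, hence $r'_j=0$. In the second case $r'_j$ is within a factor $c_i(1+\zeta)$ of $r_j$. ∎

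## 4 DATA-STRUCTURE FOR THE RECOVERY PROBLEM

**Parameters.** Let $N_i,T_i,T'_i$ be given by Lemma 6 for the $i$-th triple, and put $\alpha_i=1-1/c_i^2$. Fix $\beta,\gamma,\tau\le1/2$ small enough for all triples, with $\beta<\alpha_1/3$. Let

$$R_0=\frac{1-1/c_1}{4},\qquad R_\ell=\frac{R_0}{(1-\kappa)^{\ell}}.$$

The *level* of $x$ around $o$ is the least $\ell\ge0$ with $\|x-o\|\le R_\ell$.

**The tree.** A node stores a nonempty set $S$, centers $o^1,\dots,o^k$, levels $\ell_1,\dots,\ell_k$, and a *mode* in $\{0,\dots,k\}$. Every $\mathbf p\in S$ has $p^j$ at level $\ell_j$ around $o^j$. If $\ell_j\ge1$, factor $j$ lies in a shell as in Lemma 7, and $v^j_{\mathbf p}$ denotes the direction of $p^j-o^j$.

The *default mode* is the least $j$ with $R_{\ell_j}\ge c_I$, or $0$ if there is none. Children inherit all data that is not explicitly changed. Empty children are omitted, and subtrees use independent randomness.

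---

**Algorithm 1:** PREPROCESS a node, using the first rule that applies

> 1. **Leaf.** If $|S|\le n_0$, stop. Otherwise let $i$ be the range of $S$.
> 2. **Peeling node.** Suppose the mode is $j\ge1$ and factor $j$ has a $\gamma$-dense ball, or the mode is $0$ and some factor $j$ with $\ell_j\ge1$ has a $\frac1{4k}$-dense ball. Group the points in the ball by their level around its center. Each group becomes a child with this center and level in factor $j$, and with the default mode. The remaining points form one more child.
> 3. **Regular node.** If the mode is $0$, create a child with the same set and mode $j$ for every $j$ with $\ell_j\ge1$.
> 4. **Filter node.** If the mode is $j\ge1$, draw $N_i$ independent Gaussian vectors. The child of a vector $g$ has the set $\{\mathbf p\in S:\langle g,v^j_{\mathbf p}\rangle\ge T_i\}$.

---

For a query, put $s_j=\|q^j-o^j\|$ and $y_j=R_{\ell_j}^2+s_j^2$. Let $u_j$ be the direction of $q^j-o^j$, chosen arbitrarily if $s_j=0$. At a node in range $i$, a factor with $\ell_j\ge1$ is

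- *too far* if $(1+2\beta)y_j>c_i^2$;
- *too near* if $(1-2\beta)y_j<a_j^2/c_i^2$.

In either case we call it *off*.

---

**Algorithm 2:** QUERY a node

> 1. **Leaf.** Return $S$.
> 2. **Peeling node.** Visit all children.
> 3. **Regular node.** If $[s_j-R_0,s_j+R_0]$ misses $[a_j,1]$ for some $j$ with $\ell_j=0$, return nothing. Otherwise visit the child of the first factor that is off. If no factor is off, return $S$.
> 4. **Filter node in mode $j$.** Let $u=u_j$ if factor $j$ is too far, and $u=-u_j$ otherwise. Visit the children with $\langle g,u\rangle\ge T'_i$.

---

**Geometry of a factor.** The next claim explains both tests.

**Claim 11.** *Consider a node in range $i$, a factor with $\ell_j\ge1$, and $\mathbf p\in S$. Write $z=\langle u_j,v^j_{\mathbf p}\rangle$.*

1. *If the factor is not off and $|z|\le\beta$, then $a_j/c_i\le r_j\le c_i$.*
2. *If the factor is too far and $\mathbf p$ is a target, then $z\ge\alpha_i-3\beta$.*
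3. *If the factor is too near and $\mathbf p$ is a target, then $-z\ge\alpha_i-3\beta$.*

*Proof.* Drop the indices. The distance from the point to the center lies in $((1-\kappa)R,R]$, and $2Rs\le y$. By the law of cosines,

$$|r^2-y+2Rsz|\le2\kappa R^2+2\kappa Rs\le3\kappa y\le\beta y.$$

If $|z|\le\beta$, then $|r^2-y|\le2\beta y$, which gives part 1.

In part 2 we have $r^2\le1<(1+2\beta)y/c^2$. Hence $2Rsz\ge(\alpha-3\beta)y$.

In part 3 we have $r^2\ge a^2>(1-2\beta)c^2y$. Since $(1-2\beta)c^2\ge1$,

$$-2Rsz\ge\big((1-2\beta)c^2\alpha-3\beta\big)y\ge(\alpha-3\beta)y.$$

Both parts now follow from $2Rs\le y$ and $\alpha>3\beta$. ∎

**The query and space requirements.** We treat both costs together. For space, charge each node $|S|$ and set $\sigma_i=1+\rho_{s,i}+\eta$. For query time, charge each visited leaf $|S|$ and every other visited node $1$, and set $\sigma_i=\rho_{q,i}+\eta$. A unit of charge covers $O(kd)$ words or operations.

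Let $H=\tau^{-\max_i\sigma_i}$. Define $\Psi(m)=n_0$ for $m\le n_0$, and

$$\Psi(m)=H\,\Psi(n_{i-1})\,(m/n_{i-1})^{\sigma_i}\qquad\text{for }n_{i-1}<m\le n_i.$$

This function is nondecreasing, and the charge of a node is at most $\Psi(|S|)$. For $m$ in range $i$ and $m'\le m$,

$$\Psi(m')\le\max(m'/m,\tau)^{\sigma_i}\,\Psi(m). \tag{4}$$

Within one range this follows from the definition. Across ranges it follows from $\Psi(m')\le\Psi(m)/H$.

Next we assign weights to levels. Let $\Gamma=2/(\eta\theta\gamma)$, $w_0=1$, and

$$w_{\ell+1}=\begin{cases}8k\Gamma\,w_\ell&\text{if }R_\ell<c_I,\\2\Gamma\,w_\ell&\text{otherwise.}\end{cases}$$

The *potential* of a node is $U=\Psi(|S|)\prod_jw_{\ell_j}$.

**Claim 12.** *The expected charge of the subtree of a node is at most $\Gamma U$ if its mode is nonzero, and at most $4k\Gamma U$ if its mode is $0$.*

*Proof.* We use induction on the depth at which the subtree is truncated, followed by monotone convergence. The node itself is charged at most $U$, which settles leaves.

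*Filter node.* By Lemma 7 the directions in the filtered factor are $(\beta,\gamma)$-spread. By (4) and Lemma 6(2), the potentials of the children being counted sum to at most $U/2$ in expectation. Their modes are nonzero, so the total is at most $U+\Gamma U/2\le\Gamma U$.

*Regular node.* The total is at most $U+k\Gamma U\le4k\Gamma U$.

*Peeling node.* Suppose the peeled factor has level $\ell$, and consider the group at level $\ell'<\ell$. Its mode can be $0$ only if $R_{\ell'}<c_I$. By the choice of weights, its inductive bound is at most $2^{-(\ell-\ell')}U$. All groups together therefore cost at most $U$.

The remaining child loses at least an $x$ fraction of the points, where $x=\theta\gamma$ in a nonzero mode and $x=\theta/(4k)$ in mode $0$. By (4) its potential is at most $(1-x)^\eta U\le(1-\eta x)U$. It keeps the mode of its parent. Its bound is thus smaller than that of the parent by at least $\Gamma\eta\theta\gamma U=2U$. This pays for the node and the groups. ∎

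In particular, the tree is almost surely finite.

**Putting everything together.**

*Proof of Lemma 9.* We first bound the initial radii using the hash of Datar et al. (2004). Let $t=\lceil\log_2(4kn^2)\rceil$ and $W=4kt$. In each factor apply $t$ independent functions $x\mapsto\lfloor(\langle g,x\rangle+b)/W\rfloor$, with $g$ Gaussian and $b$ uniform in $[0,W]$. A bucket consists of the points agreeing on all $kt$ values.

One function separates points at distance at most $1$ with probability at most $1/W$. So a target shares the bucket of the query with probability at least $3/4$. Points at distance at least $2W$ agree on one function with probability at most $1/2$. So, with probability at least $3/4$, every bucket has diameter at most $2W$ in every factor. Discard any bucket violating this bound.

In each bucket take one data point as the center, and group the points by their vectors of levels. Each group is the root of a tree in the default mode. The query visits all roots of its bucket.

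*Part 3.* Levels are $O(\log(k\log n))$, and only $O(1)$ levels have $R_\ell<c_I$. Hence both $\prod_jw_{\ell_j}$ and the number of roots per bucket are $(k\log n)^{O(k)}$. Also $\Psi(n)$ is $O(n^\eta)$ times $\mathsf{query}$ or $\mathsf{space}$, respectively. Claim 12 now gives the query time.

For space, the root sets are disjoint, a root that is a leaf costs its size, and $\Psi(m)/m$ is nondecreasing for $m\ge n_0$. Summing Claim 12 over the roots gives the space bound. Searching for dense balls at a node takes $O(kd|S|^2)$ time, which gives the preprocessing bound.

*Part 2.* Suppose a regular node is returned. In each factor with $\ell_j\ge1$, Lemma 7 shows that at most $|S|/(2k)$ points have $|\langle u_j,v^j_{\mathbf p}\rangle|>\beta$. By Claim 11(1), at least half of $S$ satisfies the acceptability condition in all these factors. In a factor with $\ell_j=0$, every point has $a_j-2R_0\le r_j\le1+2R_0$. This implies the condition by the choice of $R_0$.

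*Part 1.* Whenever the query visits a non-leaf node in mode $j\ge1$, factor $j$ is off. This holds when the mode is assigned, either by the choice of the query or because $R_{\ell_j}\ge c_I$. While the mode is inherited, $y_j$ is unchanged and $c_i$ can only decrease, so the factor stays off.

We claim that a target in a visited node is returned with probability at least $1/2$. Truncate the subtree, and count it as a success if the query visits a node at the truncation depth that contains the target. We use induction on that depth.

A leaf returns the target. A peeling node passes it to a visited child. A regular node containing a target passes the interval tests, so it either returns the target or passes it on. At a filter node, Claim 11 and Lemma 6(1) show that each filter independently leads to success with probability at least $(2/N_i)(1/2)$. The success probability is thus at least $1-1/e>1/2$.

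Since the tree is almost surely finite, the claim holds without truncation. The initial hashing succeeds with probability at least $1/2$, which completes the proof. ∎

## 5 DATA-STRUCTURE TRADEOFFS

**Theorem 13.** *Fix a valid triple $(c,\rho_q,\rho_s)$ and $\eta>0$. Each problem below can be solved with success probability $0.9$, expected space $d\Lambda n^{1+\rho_s+\eta}$ and expected query time $d\Lambda n^{\rho_q+\eta}$.*

1. *If some data point has $\max_jr_j\le1$, return one with $\max_jr_j\le c$. Here $\Lambda=(k\log n)^{O(k)}$.*
2. *For aspect ratio $\Delta$, given $\mathbf q$ and an admissible $D$, return a data point minimizing $D(r(\mathbf p,\mathbf q))$ up to a factor $c$. Here $\Lambda=(k\log(n\Delta))^{O(k)}$.*

*In particular, $\Lambda=n^{o(1)}$ when $k=o(\log n/\log\log n)$ and, in part 2, $\Delta\le n^{O(1)}$.*

*Proof.* Use a schedule with $I=1$ and $n_0=1$. For part 1, apply Lemma 9 with all $a_j=0$ and test one random point from each returned set. This succeeds with probability at least $1/8$, so twenty independent copies suffice.

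For part 2, choose $\zeta$ so small that $(c/(1+\zeta),\rho_q+\eta/2,\rho_s+\eta/2)$ is valid. Apply Lemma 10 with this triple and slack $\eta/2$, and sample in the same way. With probability at least $0.9$, some sampled point has a distance vector that is $\approx_c$ that of the optimum. Return the sampled point with the least value of $D$. ∎

**Corollary 14.** *For sequences of $m$ points in $\mathbb R^d$, the fixed-radius $c$-ANN problem under the discrete Fréchet, Hausdorff or bottleneck distance has the bounds of Theorem 13 with $\Lambda=(m\log n)^{O(m)}$.*

*Proof.* Each of these distances equals $\min_E\max_{(i,i')\in E}\|p_i-q_{i'}\|$, where $E$ ranges over a fixed family of $m^{O(m)}$ sets of at most $2m$ index pairs. Apply Theorem 13(1) to every $E$, with one factor per pair. ∎

**Theorem 15.** *Fix $\delta\ge0$ and $\eta>0$. Let*

$$\xi(\delta)=\min\Big\{0.3,\ \frac1{1+\delta}\Big\},\qquad\Lambda=\Big(k\log\frac{\Delta}{\epsilon\mu}\Big)^{O(k)}.$$

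*In the setup of Definition 5 there is a data-structure with expected space $\epsilon^{-2}d\Lambda/\mu^{1+\delta+\eta}$ and expected query time $\epsilon^{-2}d\Lambda/\mu^{\xi(\delta)+\eta}$. Given $\mathbf q$ and an admissible $D$, it returns a $1\pm\epsilon$ approximation to $\mu^*$ with probability at least $0.9$.*

The proof is in Appendix B.

Finally we turn to data-independent schemes. Such a *filter scheme* is a random countable family of pairs of measurable sets $(A_i,B_i)$, drawn without seeing the data. List $i$ stores the data points in $B_i$, and a query scans it if $\mathbf q\in A_i$. A pair *collides* once for each $i$ with $\mathbf q\in A_i$ and $\mathbf p\in B_i$.

**Theorem 16.** *For every $c>1$ there is $C$ such that the following holds for all $M\ge1$ and $d\ge C(M+\log k)$. Consider a filter scheme on $(\mathbb R^d)^k$ such that*

- *every point belongs, in expectation, to at most $e^M$ sets $A_i$ and at most $e^M$ sets $B_i$;*
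- *every pair with $\max_jr_j\le1$ collides with probability at least $1/2$.*

*Then for every $n$ there are a query and $n$ distinct points, all with $\max_jr_j>c$, on which the query scans at least $n\,e^{-CM/\sqrt k}/8$ entries in expectation.*

The proof is in Appendix C. To relate this to [TST], take the kernel $\exp(-\max_jr_j^2)$ and a fixed $x\in(0,1)$. The recovery step must find points of kernel value $\mu^x$ in a sample that may contain $1/\mu^{1-x}$ points of kernel value at most $\mu$. After rescaling, this is Theorem 16 with $c=1/\sqrt x$. With $1/\mu^s$ lists per point and query, the query exponent is at least $1-x-O_x(s/\sqrt k)$. As $x$ is arbitrary, the exponent tends to $1$ with $k$ for every fixed $s$.

## A DEFERRED PROOFS FROM SECTION 2

*Proof of Lemma 6.* Set

$$z=\min\Big\{\frac1\alpha,\ \alpha+\sqrt{\rho_s(1-\alpha^2)}\Big\},\qquad T'=zT,$$

$$Q=1+\frac{(z-\alpha)^2}{1-\alpha^2}=z^2+\frac{(1-\alpha z)^2}{1-\alpha^2}.$$

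The choice of $z$ gives $Q\le1+\rho_s$, and (3) gives $Q\le z^2+\rho_q$.

Let $G(t)$ be the probability that two standard Gaussians with correlation $t$ exceed $T'$ and $T$ respectively. It is continuous in $t$, and nondecreasing by Slepian's inequality. Integrating the density over $[T',T'+1]\times[T,T+1]$ gives $G(\alpha)\ge\exp(-QT^2/2-O(T))$.

Let $N=\lceil4/G(\alpha)\rceil$ and $f_0=e^{-T^2/2}$. Both

$$Ne^{-z^2T^2/2}f_0^{\rho_q+\eta}\qquad\text{and}\qquad Nf_0^{1+\rho_s+\eta}$$

are at most $\exp(-\eta T^2/2+O(T))$. Fix $T$ so that both are at most $1/4$. For small $\beta$ we have $G(\alpha-3\beta)\ge G(\alpha)/2$, which proves part 1.

For part 2, note that $\mathbb Ef\le f_0/2$. At most a $\gamma$ fraction of the pairs in the multiset have inner product above $\beta$. For all other pairs, the covariance of the two indicators is at most its value at correlation $\beta$, which tends to $0$ with $\beta$. By Chebyshev's inequality, $\Pr[f>f_0]\le1/(4N)$ for all sufficiently small $\beta,\gamma$. Take $\tau\le f_0$. The events $f\le f_0$ and $f>f_0$ then contribute at most $1/4$ each to either bound. ∎

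*Proof of Lemma 7.* Fix a unit vector $u$, and suppose $S'=\{x\in S:\langle u,v_x\rangle>\beta\}$ is nonempty. The mean of its directions has norm above $\beta$. Hence for some $x\in S'$, the average of $\langle v_x,v_y\rangle$ over $y\in S'$ is at least $\beta^2=2\theta$. Inner products are at most $1$, so at least $\theta|S'|$ points $y$ have $\langle v_x,v_y\rangle\ge\theta$. For these, $\|v_y-\theta v_x\|^2\le1-\theta^2$, and

$$\|y-(o+\theta Rv_x)\|\le\kappa R+(1-\theta^2/2)R=(1-\kappa)R.$$

This ball is not $\gamma$-dense, so $|S'|<\gamma|S|$. ∎

## B PROOF OF THEOREM 15

Let $\zeta$ be a sufficiently small constant with $1/\zeta$ an integer.

**The estimator.** For $x\in\{0,\zeta,\dots,1-\zeta\}$ let $\mathcal L_x=\{\mathbf p:\mu^{x+\zeta}<K(\mathbf p,\mathbf q)\le\mu^x\}$. Let $\mathcal L_1$ contain the remaining points. For each $x$, form $\mathcal P_x$ by sampling points independently at rate $\pi_x=\min\{1,\mu^{x-1}/n\}$. Put

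$$Z=\frac1n\sum_x\sum_{\mathbf p\in\mathcal P_x\cap\mathcal L_x}\frac{K(\mathbf p,\mathbf q)}{\pi_x}.$$

Then $\mathbb EZ=\mu^*$. If $\pi_x<1$, then $K/\pi_x\le n\mu$ on $\mathcal L_x$. Therefore $\operatorname{Var}Z\le\mu\mu^*\le4(\mu^*)^2$. The average of $\lceil100/\epsilon^2\rceil$ independent copies is a $1\pm\epsilon$ approximation with probability at least $0.96$. It remains to recover every $\mathcal P_x\cap\mathcal L_x$.

**The schedule.** Put $y=x+4\zeta$. If $y\ge1$, scan $\mathcal P_x$, whose expected size is at most $\mu^{-4\zeta}$. Otherwise let $h=\lceil C\log(2/(\epsilon\mu))\rceil\ge12$ for a large constant $C$, and set

$$I=\frac{1-y}{\zeta},\qquad n_i=h\mu^{-(i+5)\zeta},\qquad c_i^2=1+\frac{i\zeta}{y}.$$

The exponents are chosen below. Build $h$ independent copies of the structure of Lemma 10 on $\mathcal P_x$, with slack $\zeta$ in place of $\eta$. If $|\mathcal P_x|>n_I$, store nothing. The query reads all returned sets of size at most $n_0$ and keeps the distinct points of $\mathcal L_x$ among them.

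**Correctness.** Let $\mathbf p\in\mathcal L_x$ and $r(\mathbf p',\mathbf q)\approx_{c_i(1+\zeta)}r(\mathbf p,\mathbf q)$. Since $(1+\zeta)^2(x+\zeta)\le y$, admissibility gives

$$K(\mathbf p',\mathbf q)\ge\mu^{c_i^2y}=\mu^{y+i\zeta}.$$

At most $n\mu^{1-y-i\zeta}$ data points have such a kernel value. Their expected number in $\mathcal P_x$ is at most $\mu^{-(i+4)\zeta}=n_{i-1}/h$. By a Chernoff bound there are fewer than $n_{i-1}/2$ of them, except with probability $2^{-h/2}$. Similarly, $|\mathcal P_x|\le n_I$ except with probability $2^{-h}$.

On these events the second alternative of Lemma 10 is impossible for $\mathbf p$. Each sampled point of $\mathcal L_x$ is therefore missed with probability at most $(3/4)^h$. For large $C$, a union bound over points, ranges, values of $x$ and copies of $Z$ gives total failure probability at most $0.06$.

**The exponents.** We have $n_0=h\mu^{-5\zeta}$ and $n_I\le h\mu^{-2}$. Up to an additive $O(\zeta)$, the query and space exponents of $1/\mu$ are

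$$\zeta\sum_{i=1}^I\rho_{q,i}\qquad\text{and}\qquad\zeta\sum_{i=1}^I(1+\rho_{s,i}).$$

Write $t=i\zeta$, so that $\alpha_i=t/(y+t)\ge t$. We give two choices, both valid by (3).

*Large space.* Let $\xi=1/(1+\delta)$. Use $(\rho_q,\rho_s)=(1,0)$ for $t\le\xi$, and $(0,t^{-2}-1)$ for $t>\xi$. The query sum is at most $\xi$. The space sum is at most

$$\xi+\frac{\zeta}{\xi^2}+\int_\xi^1\frac{dt}{t^2}\le1+\delta+O(\zeta).$$

*Almost linear space.* Use $\rho_q=\rho_s=y/(y+2t)$ for $t\le3y$, and $(\rho_q,\rho_s)=(2y/(y+t),0)$ for $t>3y$. These functions are nonincreasing on each piece and $3y$ is a multiple of $\zeta$, so the sums are bounded by the corresponding integrals. The space sum is at most $1-y+(y/2)\ln7\le1$.

If $y\ge1/4$, the query sum is at most

$$\frac y2\ln\frac{2-y}{y}<0.28,$$

using $\ln z\le z/3.6+0.281$. If $y<1/4$, it is at most

$$\frac y2\ln7+2y\ln\frac1{4y}=2y\ln\frac{7^{1/4}}{4y}\le\frac{7^{1/4}}{2e}<0.3.$$

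Take the better choice, and make $\zeta$ small in terms of $\eta$ and $\delta$. ∎

## C PROOF OF THEOREM 16

Let $\mathcal G$ be the standard Gaussian measure. We use two classical inequalities.

- If a probability measure $\nu$ has a smooth positive density $\phi$ with respect to $\mathcal G$, then $W_2(\nu,\mathcal G)^2\le\mathbb E_\nu\|\nabla\ln\phi\|^2$, where $W_2$ is the quadratic transportation distance. This combines the inequalities of Gross (1975) and Talagrand (1996).
- Standard Gaussian vectors with correlation $\chi\in(0,1)$ lie in $A\times B$ with probability at most $(\mathcal G(A)\mathcal G(B))^{1/(1+\chi)}$. This is hypercontractivity (Nelson, 1973).

**The distributions.** Let $\chi=1-1/(4c^2)$. For independent standard Gaussians $w,g,g'\in(\mathbb R^d)^k$, put

$$\mathbf q=\sqrt\chi\,w+\sqrt{1-\chi}\,g,\qquad\mathbf p=\sqrt\chi\,w+\sqrt{1-\chi}\,g'.$$

Let $w^{(j)}$ be $w$ with factor $j$ replaced by a fresh Gaussian. Define $\mathbf p_j$ like $\mathbf p$, using $w^{(j)}$.

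Take $\sqrt d/c$ as the unit of length. Each squared distance of $\mathbf p$ from $\mathbf q$ has mean $1/2$, while the $j$-th squared distance of $\mathbf p_j$ has mean $2c^2$. Hence $\mathbf p$ has maximum distance at most $1$ except with probability $ke^{-\Omega(d)}$. Likewise $\mathbf p_j$ has maximum distance above $c$ except with probability $e^{-\Omega(d)}$.

**One filter.** Fix $(A,B)$. Let $\pi=\Pr[\mathbf q\in A,\mathbf p\in B]$ and $\pi_j=\Pr[\mathbf q\in A,\mathbf p_j\in B]$. We claim that, for a constant $C_1=C_1(c)$,

$$\frac1k\sum_{j=1}^k\pi_j\ge\pi^{1+C_1/\sqrt k}. \tag{5}$$

Assume $\pi>0$. Let $f_A(w)=\Pr[\mathbf q\in A\mid w]$, $f_B(w)=\Pr[\mathbf p\in B\mid w]$ and $\lambda^2=\chi/(1-\chi)$. Both functions are smooth and positive.

Differentiating the Gaussian density gives $\nabla\ln f_A=\lambda m$, where $m=\mathbb E[g\mid\mathbf q\in A,w]$. By Jensen's inequality,

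$$e^{\|m\|^2}\le\mathbb E\big[e^{\langle m,g\rangle}\mid\mathbf q\in A,w\big]\le e^{\|m\|^2/2}/f_A.$$

Hence $\|\nabla\ln f_A\|^2\le2\lambda^2\ln(1/f_A)$, and the same holds for $f_B$. In particular, $\sqrt{\ln(1/f_B)}$ is $\lambda$-Lipschitz.

Let $\nu$ have density $f_Af_B/\pi$ with respect to $\mathcal G$, and put $L=\ln(1/\pi)$. Nonnegativity of relative entropy gives $\mathbb E_\nu\ln(1/(f_Af_B))\le L$. Write $\nabla_j$ for the gradient in factor $j$, and let $J_j=\mathbb E_\nu\|\nabla_j\ln(f_Af_B)\|^2$. The gradient bounds give

$$\sum_jJ_j\le4\lambda^2L.$$

Apply the transportation inequality to factor $j$, conditionally on the other factors. It couples $w\sim\nu$ with a vector $w'$ that has the law of $w^{(j)}$, in such a way that $\mathbb E\|w-w'\|^2\le J_j$. The Lipschitz bound and Cauchy–Schwarz give

$$\mathbb E\ln\frac1{f_B(w')}\le\mathbb E\ln\frac1{f_B(w)}+2\lambda\sqrt{LJ_j}+\lambda^2J_j.$$

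Since $\pi_j/\pi=\mathbb E_{w\sim\nu}[f_B(w^{(j)})/f_B(w)]$, Jensen's inequality yields

$$\ln(\pi_j/\pi)\ge-2\lambda\sqrt{LJ_j}-\lambda^2J_j.$$

Averaging over $j$ proves (5) with $C_1=4\lambda^2+4\lambda^4$.

**All filters.** In this paragraph, sums range over the filters and expectations are over the scheme. The collision guarantee gives $\mathbb E\sum\pi\ge3/8$ when $C$ is large. Hypercontractivity gives $\pi^{(1+\chi)/2}\le(\mathcal G(A)+\mathcal G(B))/2$, and so $\mathbb E\sum\pi^{(1+\chi)/2}\le e^M$. Filters with

$$\pi<\pi_0:=(8e^M)^{-2/(1-\chi)}$$

therefore contribute at most $1/8$ to $\mathbb E\sum\pi$. By (5), for uniformly random $j$, the expected number of collisions of $\mathbf p_j$ and $\mathbf q$ is at least $\pi_0^{C_1/\sqrt k}/4$.

Pairs with maximum distance at most $c$ contribute at most $e^{M-\Omega(d)}$ to this expectation. For large $C$ this is at most half of the bound. Consequently there is a query $\mathbf q$ such that, conditioned on $\mathbf q$ and on having maximum distance above $c$, the point $\mathbf p_j$ has at least

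$$\pi_0^{C_1/\sqrt k}/8\ge e^{-CM/\sqrt k}/8$$

expected collisions. Draw $n$ points independently from this conditional distribution. They are almost surely distinct, and some outcome attains the claimed number of scanned entries. ∎
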